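# Computation for Latent Variable Model Estimation: Sharp Rates under Slow Mixing and Irregular Samplers

Claude

*Autonomous unpublished manuscript*

## Abstract

Penalized and constrained estimators in latent variable models can be computed by alternating one Markov chain transition with one proximal update. For step sizes $\gamma_t=\mu t^{-1/2-\varepsilon}$, Zhang and Chen (2020) bounded the mean squared error of the averaged iterate by $O(n^{-1/2+\varepsilon})$. They assumed a geometrically ergodic sampler that is Lipschitz in the parameter. We find the exact worst-case exponent of the same algorithm over a much larger class of samplers. If the excursions of the sampler have $a>1$ moments and its kernel is $\nu$-Hölder in the parameter, then the error is $O(\gamma_n^\kappa)$, where
$$\kappa=\min\Big\{1,\ \frac{2\nu(a-1)}{\max(a,1+\nu)}\Big\}.$$
This exponent cannot be increased for any pair $(a,\nu)$. In particular, two moments and a Lipschitz kernel give $O(n^{-1/2-\varepsilon})$, and they give $O(n^{-1})$ when $\varepsilon=1/2$ and $\mu$ is large. Non-convex constraints are allowed, and strict complementarity is not needed. We also show that, for smooth unconstrained problems with a random starting point, a sampler with a spectral gap attains $O(\gamma_n)$ with no continuity in the parameter at all. With an active constraint, such a sampler can make the algorithm inconsistent.

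## 1 Introduction

Latent variable models are standard tools in the social and behavioral sciences. Their marginal likelihoods involve intractable integrals, and their estimation often involves non-smooth penalties or constraints as well. Stochastic proximal algorithms address both difficulties by combining Markov chain Monte Carlo (MCMC) with a proximal update (Atchadé, Fort, & Moulines, 2017).

Zhang and Chen (2020) developed a quasi-Newton algorithm of this type for non-convex problems. Their main result, Theorem 4.3, gives a mean squared error of order $n^{-1/2+\varepsilon}$ for the averaged iterate. It requires geometric ergodicity, four moments for the stochastic gradient, and Lipschitz dependence of the kernel on the parameter. Conditions of this kind are customary, because they provide a regular solution of the Poisson equation. They do not reveal which properties of the sampler determine the speed of the algorithm.

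In this paper, we answer that question without changing the algorithm. We first prove the rate $\gamma_n^\kappa$, which improves the bound of Zhang and Chen under their sampling conditions and covers polynomially ergodic samplers, gradients with infinite variance, and Hölder kernels. We then construct latent variable models showing that $\kappa$ is the best possible exponent. The full rate $\gamma_n$ is therefore guaranteed exactly when
$$\frac1a+\frac1{2\nu}\le1. \tag{1.1}$$
Finally, an entropy argument shows that continuity of the kernel can be dropped altogether when there is no constraint or non-smooth penalty.

Our results are closely related to three lines of work. First, the bound $O(\gamma_n)$ is known for proximal methods with unbiased gradients (Rosasco, Villa, & Vũ, 2020), and for smooth recursions with a regular Poisson solution (Benveniste, Métivier, & Priouret, 1990). Roy, Balasubramanian, and Ghadimi (2022) also use the Poisson equation, to study constrained non-convex problems with parameter-dependent Markov noise.

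Second, averaging yields a $\sqrt n$ central limit theorem under additional structure. This holds for smooth problems with MCMC noise (Liang, 2010) or adaptive preconditioning (An & Huo, 2026), and for non-smooth problems with independent samples and an active manifold (Davis, Drusvyatskiy, & Jiang, 2024). Such a theorem is false in the generality considered here when $\varepsilon<1/2$; see Section 5.1.

Third, Debavelaere, Durrleman, and Allassonnière (2021) prove convergence, without rates, for subgeometric samplers. Andrieu and Vihola (2014) accommodate non-smooth families of kernels by randomizing the step sizes so that updates become rare. To our knowledge, neither the sharp exponent nor a rate for merely measurable kernels updated at every iteration was previously available.

Section 2 states the estimation problem and Section 3 the algorithm. Section 4 gives the theorems, and Section 5 describes the models that show their sharpness. Section 6 concludes. All proofs are in the appendices.

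## 2 Estimation of Latent Variable Models

### 2.1 Problem Setup

The data $\mathbf y$ are fixed, and the latent variables $\xi$ take values in a Polish space $\Xi$. Let $f(\mathbf y,\xi\mid\beta)$ be the complete-data likelihood or pseudo-likelihood, where $\beta\in\mathcal B\subset\mathbb R^p$. Given a smooth penalty $R_1$ and a non-smooth penalty $R_2$, we minimize $F=h+g$, where
$$h(\beta)=-\log\int f(\mathbf y,\xi\mid\beta)\,d\xi+R_1(\beta),\qquad g(\beta)=R_2(\beta)+I_{\mathcal B}(\beta).$$
Here $I_{\mathcal B}$ is zero on $\mathcal B$ and $+\infty$ elsewhere. Put
$$H(\xi,\beta)=-\log f(\mathbf y,\xi\mid\beta)+R_1(\beta),\qquad G_\beta(\xi)=\nabla_\beta H(\xi,\beta),\qquad \eta_\beta=G_\beta-\nabla h(\beta).$$
The posterior density is $\pi_\beta(\xi)=\exp\{h(\beta)-H(\xi,\beta)\}$. We assume Fisher's identity, $\int\eta_\beta\,d\pi_\beta=0$.

### 2.2 Examples

Regularized item factor analysis combines an $L_1$ penalty on the loadings with unit-norm constraints on the rows of a Cholesky factor. Restricted latent class analysis involves linear inequality constraints. Both forms of $g$ are covered below once the parameters are bounded.

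Geometric ergodicity can fail in simple variants of these models. Consider a one-factor logistic model with positive loadings and a Student $t$ latent trait. A respondent who answers every item correctly has a posterior with a polynomial tail. Random-walk Metropolis samplers are not geometrically ergodic for such targets (Mengersen & Tweedie, 1996).

## 3 Stochastic Proximal Algorithm

Let $P_\beta$ be a Markov kernel that leaves $\pi_\beta$ invariant and is jointly measurable in $(\beta,\xi)$. Write $\|x\|_D^2=x^\top Dx$ and
$$\operatorname{Prox}^D_{\gamma,g}(\beta)=\operatorname*{arg\,min}_x\Big\{g(x)+\frac1{2\gamma}\|x-\beta\|_D^2\Big\}.$$

**Algorithm 1** (Zhang & Chen, 2020).

**Input:** $\beta^{(0)}\in\mathcal B$, $\xi^{(0)}$, constants $0<c_1\le c_2$, a burn-in size $\varpi$, and step sizes $\gamma_t=\mu t^{-\alpha}$.

**Update:** For $t\ge1$, perform two steps.

1. **Stochastic step:** Draw $\xi^{(t)}$ from $P_{\beta^{(t-1)}}(\xi^{(t-1)},\cdot)$.
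2. **Proximal step:** Take $\beta^{(t)}\in\operatorname{Prox}^{D^{(t)}}_{\gamma_t,g}\big(\beta^{(t-1)}-\gamma_t(D^{(t)})^{-1}G_{\beta^{(t-1)}}(\xi^{(t)})\big)$.

**Output:** $\bar\beta_n=(n-\varpi)^{-1}\sum_{t=\varpi+1}^n\beta^{(t)}$.

**Remark 1 (Scaling matrix).** The diagonal matrix $D^{(t)}$ is a running average of truncated curvature estimates. We use only that it is adapted, that its diagonal entries lie in $[c_1,c_2]$, and that $\|D^{(t)}-D^{(t-1)}\|\le c_2/t$.

**Remark 2 (Step size).** In the notation of Zhang and Chen, $\alpha=1/2+\varepsilon$. We allow any $\alpha\in(0,1)$ with any $\mu>0$. We also allow $\alpha=1$ with $\mu\ge\mu_0$, where $\mu_0$ depends on $c_1,c_2$ and on the constants in the conditions below. We call these step sizes *admissible*.

## 4 Theoretical Properties

Let $\partial F$ be the Fréchet subdifferential, and let $\mathcal B^*=\{\beta\in\mathcal B:0\in\partial F(\beta)\}$. Total variation distance is normalized to lie in $[0,1]$. Conditions on the sampler are imposed only on a compact set $\mathcal B_1\subset\mathcal B$.

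**A1.** The set $\mathcal B$ is compact, $h$ is $C^2$ near $\mathcal B$, and $g$ is Lipschitz on $\mathcal B$. There is $\rho\ge0$ such that, for $\beta,\beta'\in\mathcal B$ and $v\in\partial F(\beta)$,
$$F(\beta')\ge F(\beta)+v^\top(\beta'-\beta)-\rho(1+\|v\|)\|\beta'-\beta\|^2.$$

**A2.** There are $a>1$, measurable functions $V,W:\Xi\to[1,\infty)$, a set $S$ on which $V$ is bounded, an integer $\ell\ge1$, and $c_0,b_0,\delta_1>0$ with the following properties. For every $\beta\in\mathcal B_1$, the only invariant probability of $P_\beta$ is $\pi_\beta$, and
$$P_\beta V\le V-c_0WV^{1-1/a}+b_01_S,\qquad \sup_{\xi,\xi'\in S}\|P_\beta^\ell(\xi,\cdot)-P_\beta^\ell(\xi',\cdot)\|_{\rm TV}\le1-\delta_1.$$

**A3.** There are $\nu\in(0,1]$ and $C$ such that, for $\beta,\beta'\in\mathcal B_1$ and $\xi\in\Xi$,
$$\|G_\beta(\xi)\|\le CW(\xi),\qquad \|G_\beta(\xi)-G_{\beta'}(\xi)\|\le CW(\xi)\|\beta-\beta'\|,$$
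$$\|P_\beta(\xi,\cdot)-P_{\beta'}(\xi,\cdot)\|_{\rm TV}\le CW(\xi)\|\beta-\beta'\|^\nu.$$

The inequality in A1 is a uniform form of prox-regularity. It holds when $g$ is convex, and it is preserved when further blocks of parameters are constrained to unit spheres.

For $W=1$, the drift inequality in A2 is the polynomial drift condition of Jarner and Roberts (2002). For $V=W^a$, it is a geometric drift condition. Condition H8 of Zhang and Chen requires $P_\beta W^m\le\lambda W^m+b$ for some $m\ge4$ and $\lambda<1$, together with geometric convergence uniformly in $\beta$. It gives A2 with $a=m$, by taking $V=W^m$, $S$ a large sublevel set of $W$, and $\ell$ large. Their conditions H8 and H9 give A3 with $\nu=1$.

The following lemma shows that $a$ counts the moments of an excursion.

**Lemma 4.1.** *Assume A2. Let $(\xi_t)$ move according to kernels $P_{b_t}$, where $(b_t)$ is any adapted sequence in $\mathcal B_1$. Put $\sigma=\min\{t\ge\ell:\xi_t\in S\}$. Then*
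$$\mathbb E\Big[\Big(\sum_{t=0}^\sigma W(\xi_t)\Big)^a\,\Big|\,\mathcal F_0\Big]\le CV(\xi_0).$$

Define
$$\kappa=\min\Big\{1,\frac{2\nu(a-1)}{\max(a,1+\nu)}\Big\},\qquad \mathcal E_s=\{\xi^{(s)}\in S,\ \beta^{(t)}\in\mathcal B_1\text{ for all }t\ge s\}.$$
By Lemma 4.1, the union of the events $\mathcal E_s$ is, up to a null set, the event that the iterates eventually stay in $\mathcal B_1$. If $\mathcal B_1=\mathcal B$ and $\xi^{(0)}\in S$, then $\mathcal E_0$ is the whole sample space. The same localization is implicit in Zhang and Chen's proof, which applies the local conditions at every iterate.

Following Davis and Drusvyatskiy (2019), we measure stationarity by
$$z^{(t)}=\beta^{(t)}-\operatorname{Prox}^{D^{(t)}}_{1/K,F}(\beta^{(t)}),$$
where $K$ is a fixed, sufficiently large constant.

**Theorem 4.2.** *Assume A1–A3 and admissible step sizes. For each $s$ there is $C$ such that, for all $n$,*
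$$\sum_{t=s+1}^n\gamma_t\,\mathbb E\big[\|z^{(t)}\|^21_{\mathcal E_s}\big]\le C\Big(1+\sum_{t=1}^n\gamma_t^{1+\kappa}\Big).$$
*If $\alpha(1+\kappa)>1$, then almost surely on $\mathcal E_s$ every cluster point of $\beta^{(t)}$ lies in $\mathcal B^*$. If also $\mathcal B^*\cap\mathcal B_1$ is finite, then $\beta^{(t)}$ converges almost surely on $\mathcal E_s$.*

Convergence of the weighted noise series, which is condition H5 of Zhang and Chen, is not assumed. To obtain the speed of convergence to a point $\beta_*\in\mathcal B_1$, we add a growth condition.

**A4.** There are $c,\delta_0>0$ such that, for $\beta\in\mathcal B$ within distance $\delta_0$ of $\mathcal B_1$ and $v\in\partial F(\beta)$,
$$F(\beta)-F(\beta_*)\ge c\|\beta-\beta_*\|^2,\qquad \|v\|\ge c\|\beta-\beta_*\|.$$

If $g$ is convex and $h$ is strongly convex near a stationary point $\beta_*$, as in their condition H6, then A4 holds with $\mathcal B_1$ a small neighborhood of $\beta_*$ in $\mathcal B$. Our main result is the following.

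**Theorem 4.3.** *Assume A1–A4 and admissible step sizes. For each $s$ there is $C$ such that, for all $n>\varpi$,*
$$\mathbb E\big[\|\bar\beta_n-\beta_*\|^21_{\mathcal E_s}\big]\le Cn^{-\alpha\kappa}.$$

We make three remarks on this bound. First, the sampling conditions of Zhang and Chen give $\kappa=1$, so their rate $n^{-1/2+\varepsilon}$ improves to $n^{-1/2-\varepsilon}$. The bound also holds at $\varepsilon=0$, in line with their suggestion that the loss of $\varepsilon$ comes from the method of proof.

Second, at $\varepsilon=1/2$ their bound is a constant, while ours is $O(n^{-1})$ for $\mu\ge\mu_0$. This is the best order available from a generic stochastic gradient oracle (Nemirovski & Yudin, 1983).

Third, $\kappa=1$ is equivalent to (1.1). For Lipschitz kernels, $\kappa=\min(1,a-1)$, so two moments suffice and geometric ergodicity is unnecessary.

The next theorem shows that the exponent is exact.

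**Theorem 4.4.** *Let $\gamma_t=t^{-\alpha}$ with $\alpha\in(0,1)$, and let $c_1=c_2=1$. For every $a>1$, $\nu\in(0,1]$ and $\delta>0$, there is a latent variable model satisfying A1–A4 with $\mathcal B_1=\mathcal B$ and $\xi^{(0)}\in S$ such that, for some $c>0$ and all large $n$,*
$$\mathbb E\|\bar\beta_n-\beta_*\|^2\ge cn^{-\alpha(\kappa+\delta)}.$$
*In this model, $h$ is a strongly convex quadratic and $g$ is the indicator of a box. If $\kappa=1$, one may take $\delta=0$ and use exact posterior sampling.*

As $\nu\to0$, the exponent tends to zero, however many moments are available. Our last theorem shows that, for samplers with a spectral gap, the need for continuity comes from the non-smooth term. It uses the following condition, which says nothing about the regularity of $\beta\mapsto P_\beta$.

**A5.** The functions $H(\xi,\cdot)$ and $h$ are $C^2$ with Hessians bounded in norm by $L_0$. The function $h$ is bounded below, and $\eta_\beta(\xi)$ is uniformly bounded. There is $\lambda<1$ such that $\|P_\beta\phi\|_{L^2(\pi_\beta)}\le\lambda\|\phi\|_{L^2(\pi_\beta)}$ for every $\beta\in\mathcal B$ and every $\phi\in L^2(\pi_\beta)$ with mean zero.

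Let $\Pi$ be the probability measure on $\mathbb R^p\times\Xi$ with density proportional to $e^{-\|\beta\|}\pi_\beta(\xi)$.

**Theorem 4.5.** *Let $\alpha\in(0,1)$ and $c_1=c_2=1$.*

*(i) Assume A5, $g\equiv0$ and $\mu L_0\le1/2$. Suppose that $\mathbb E\|\beta^{(0)}\|^2<\infty$ and that the law of $(\beta^{(0)},\xi^{(0)})$ has finite relative entropy with respect to $\Pi$. Then*
$$\sum_{t=1}^n\gamma_t\,\mathbb E\|\nabla h(\beta^{(t-1)})\|^2\le C\Big(1+\sum_{t=1}^n\gamma_t^2\Big).$$
*If the inequalities in A4 hold on $\mathbb R^p$, then $\mathbb E\|\bar\beta_n-\beta_*\|^2\le Cn^{-\alpha}$.*

*(ii) Let $\mu=1$. There is a model satisfying A5, with $h$ a strongly convex quadratic and $g$ the indicator of a box, for which $\liminf_n\mathbb E\|\bar\beta_n-\beta_*\|^2>0$ under every initial distribution.*

## 5 Worst-case Studies

We now describe the models used for the lower bounds. Each is specified by a function $h\ge0$ and a posterior $\pi_\beta$, with $f=e^{-h}\pi_\beta$ and no penalty. Thus $e^{-h(\beta)}$ may be read as the probability of an observed binary response.

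Some latent states carry a sign $\zeta\in\{-1,1\}$ with conditional law
$$q_\theta(\zeta)=\frac{e^{-\zeta\theta}}{2\cosh\theta},$$
where $\theta$ is linear in $\beta$. This law has mean $-\tanh\theta$, and it is the only part of the posterior that depends on $\beta$. Hence $\eta_\beta=(\zeta+\tanh\theta)\nabla\theta$ at states with a sign, and $\eta_\beta=0$ elsewhere. In every study, $\beta_*=0$.

### 5.1 Study I: A Solution on the Boundary

Take $\mathcal B=[0,1]$, $h(\beta)=\beta^2/2$, $\xi=\zeta$ and $\theta=\beta/4$, with exact sampling. Conditions A2 and A3 hold for all $(a,\nu)$ with $V=W=1$ and $S=\Xi$. Reflection at zero creates a bias of order $\gamma_n^{1/2}$, which averaging does not remove. This effect is familiar from the reflected diffusion limits of Buche and Kushner (2002).

### 5.2 Study II: Long Excursions

Write $\beta=(x,w)$ and take
$$\mathcal B=[-1,1]\times[0,1/24],\qquad h(\beta)=\|\beta\|^2/2+w,\qquad \theta=x/8-3w. \tag{5.1}$$
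Fix $a'>a$. The latent state consists of a position and, at *active* positions, a sign. The sampler runs through the following cycle.

1. At a *hub*, it stays with probability $1/2$. Otherwise it moves to an active position called the *probe*, and draws a sign from $q_\theta$.
2. On leaving the probe, it draws $U$ uniformly from $(0,1)$, sets $L=\lceil U^{-1/a'}\rceil$, and enters a path of $L$ active positions. In this transition it redraws the sign from $q_\theta$ if $U<w^\nu$, and keeps it otherwise.
3. At each move along that path, it redraws the sign with probability $\min(w^\nu,1/L)$.
4. It then crosses $4(L+1)$ positions without a sign and returns to the hub.

The position is an aperiodic, positive recurrent chain that does not depend on $\beta$. Let $\pi_\beta$ be its stationary law, combined with $q_\theta$ at active positions. For fixed $\beta$, the decision to redraw is independent of the sign, so $\pi_\beta$ is invariant. It is the only invariant law, because every state leads to the hub.

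While the algorithm runs, however, $w$ records whether the sign is positive. Positive signs are then redrawn more often than negative ones, and this biases $x$.

### 5.3 Study III: A Discontinuous Kernel

Use (5.1) with $\xi=\zeta$. The sampler redraws the sign from $q_\theta$ with probability $1$ if $w>0$, and with probability $1/2$ if $w=0$. Condition A5 holds with $\lambda=1/2$. The construction is in the spirit of known failures of adaptive MCMC (Roberts & Rosenthal, 2007), with the adaptation produced here by the proximal step.

## 6 Concluding Remarks

Two features of the sampler determine the worst-case speed of the stochastic proximal algorithm: the moments of its excursions and the regularity of its kernel. The worst-case rate matches that of exact sampling precisely under (1.1).

The results have limits. The lower bounds concern Algorithm 1 with $\alpha<1$, rather than all algorithms. When $\kappa<1$, they identify the exponent but not possible slowly varying factors. The choice $\alpha=1$ requires a problem-dependent constant $\mu_0$. Theorem 4.5(i) is proved for bounded noise and identity scaling, and we leave its extension to adaptive scaling open.

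## Appendix

Throughout, $c$ and $C$ are positive constants that may change from line to line. We write $\beta_t,\xi_t,D_t$ for $\beta^{(t)},\xi^{(t)},D^{(t)}$, and set $\gamma_0=\gamma_1$. Since $2\nu\le1+\nu$, we have $1+\kappa\le\min(a,2)$.

## A Proof of Lemma 4.1

We adapt the supermartingale argument of Douc, Fort, Moulines, and Soulier (2004). The drift inequality implies $W\le CV^{1/a}$ and $\mathbb E[V(\xi_t)\mid\mathcal F_0]\le V(\xi_0)+b_0t$. This controls the terms with $t<\ell$. The term $W(\xi_\sigma)$ is bounded.

For $t\ge\ell$, put
$$X_t=\Big(V(\xi_t)^{1/a}+\frac{c_0}a\sum_{j=\ell}^{t-1}W(\xi_j)\Big)^a.$$
For $y\ge0$, the function $v\mapsto(v^{1/a}+y)^a$ is increasing and concave. Outside $S$, concavity of $v^{1/a}$ gives $(P_\beta V)^{1/a}\le V^{1/a}-c_0W/a$. By Jensen's inequality, $(X_{t\wedge\sigma})_{t\ge\ell}$ is therefore a nonnegative supermartingale. Fatou's lemma shows that $\sigma<\infty$ and bounds the remaining terms. ∎

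## B Proof of Theorem 4.2

We analyze the algorithm one excursion at a time, an idea used for smooth recursions by Marbach and Tsitsiklis (2001). Our Lyapunov function is a Moreau envelope, as in Davis and Drusvyatskiy (2019), with a correction defined only on $S$.

Fix the index $s_0$ of the event $\mathcal E_{s_0}$, and condition on a history with $\xi_{s_0}\in S$ and $\beta_{s_0}\in\mathcal B_1$. Let $T$ be the first later time at which $\beta_t\notin\mathcal B_1$, and put $\beta_t^\circ=\beta_{t\wedge(T-1)}$. After time $T$, continue the algorithm with the kernel and the stochastic gradient evaluated at $\beta^\circ$, and with $D_t$ held fixed. This changes nothing on $\mathcal E_{s_0}=\{T=\infty\}$.

Set $\sigma_0=s_0$ and
$$\sigma_{k+1}=\min\{t\ge\sigma_k+\ell:\xi_t\in S\},\qquad \Omega_k=\sum_{t=\sigma_k}^{\sigma_{k+1}}W(\xi_t),\qquad d_k=\min(1,\gamma_{\sigma_k}\Omega_k).$$
Let $\mathbb E_k$ denote expectation given the history at time $\sigma_k$, and write $z_k=z^{(\sigma_k)}$. Lemma 4.1 gives $\mathbb E_k\Omega_k^a\le C$. Within one excursion we abbreviate
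$$s=\sigma_k,\quad s'=\sigma_{k+1},\quad \gamma=\gamma_s,\quad\beta=\beta_s,\quad D=D_s,\quad z=z_k,\quad\Omega=\Omega_k,\quad d=d_k.$$

Let $\epsilon_0\in(0,1]$ be a small constant, chosen below. Admissibility, with $\mu_0=1/\epsilon_0$, provides $t_0\ge1$ such that $\gamma_t\le1$ and $1/t\le\epsilon_0\gamma_t$ for $t\ge t_0$. The constants in our estimates for excursions with $s\ge t_0$ do not depend on $\mu$ or $\epsilon_0$.

Comparing the proximal objective at $\beta_t$ and $\beta_{t-1}$ gives $\|\beta_t-\beta_{t-1}\|\le C\gamma_tW(\xi_t)$. On $\{t_0\le s<T\}$ we also have $(s'-s)/s\le\epsilon_0\gamma\Omega$. Hence, for $s\le t\le s'$,
$$\|\beta_t-\beta\|+\|\beta_t^\circ-\beta\|+\|D_t-D\|+|\gamma_t/\gamma-1|\le Cd. \tag{B.1}$$
Since $d\le(\gamma\Omega)^\kappa$ and $d\le\gamma\Omega$,
$$\mathbb E_k[\Omega d]\le C\gamma^\kappa,\qquad \mathbb E_kd^2\le C\gamma^{1+\kappa}. \tag{B.2}$$

**Lemma B.1.** *For $\beta\in\mathcal B$ and diagonal $D$ with entries in $[c_1,c_2]$, let*
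$$M_D(\beta)=\min_x\{F(x)+\tfrac K2\|x-\beta\|_D^2\}.$$
*For large $K$, the minimizer $\hat\beta$ is unique. The vector $z=\beta-\hat\beta$ satisfies $KDz\in\partial F(\hat\beta)$ and $\|z\|\le C/K$, and it is Lipschitz in $(\beta,D)$.*

*Proof.* A minimizer exists by compactness, and the inclusion is its optimality condition. Comparison with $x=\beta$ gives
$$F(\beta)-F(\hat\beta)\ge\tfrac12Kc_1\|z\|^2. \tag{B.3}$$
As $F$ is Lipschitz on $\mathcal B$, this yields $\|z\|\le C/K$. So $KDz$ is bounded independently of $K$.

Take a second pair $(\beta',D')$ with a minimizer $\hat\beta'$. Applying A1 in both directions gives
$$K(Dz-D'z')^\top(\hat\beta-\hat\beta')\ge-\rho'\|\hat\beta-\hat\beta'\|^2,$$
with $\rho'$ independent of $K$. Therefore
$$(Kc_1-\rho')\|\hat\beta-\hat\beta'\|\le K\big(c_2\|\beta-\beta'\|+\|D-D'\|\,\|z'\|\big).$$
Take $K>\rho'/c_1$. ∎

The next lemma is the source of the exponent $\kappa$.

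**Lemma B.2.** *There are uniformly bounded functions $u_\beta:S\to\mathbb R^p$, $\beta\in\mathcal B_1$, with $\sup_S\|u_\beta-u_{\beta'}\|\le C\|\beta-\beta'\|^{\kappa/2}$, such that on $\{t_0\le s<T\}$,*
$$\Big\|\mathbb E_k\Big[\sum_{t=s+1}^{s'}\eta_\beta(\xi_t)+u_\beta(\xi_{s'})-u_\beta(\xi_s)\Big]\Big\|\le C\gamma^{\kappa/2}.$$

*Proof.* **Step 1: a fixed parameter.** Run $P_\beta$ from $\xi\in S$ until the time $\sigma$ of Lemma 4.1. Let $Q_\beta(\xi,\cdot)$ be the law of $\xi_\sigma$, and let $r_\beta(\xi)=\mathbb E\sum_{t=1}^\sigma\eta_\beta(\xi_t)$. The functions $r_\beta$ are uniformly bounded.

By A2, $Q_\beta$ contracts total variation, and the oscillation of functions, by the factor $1-\delta_1$. It therefore has an invariant law $m_\beta$. Start the chain from $m_\beta$. The expected occupation measure of $\xi_1,\dots,\xi_\sigma$ is finite, and it is $P_\beta$-invariant because $\xi_0$ and $\xi_\sigma$ have the same law. It is thus a multiple of $\pi_\beta$, which gives $\int r_\beta\,dm_\beta=0$.

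Consequently $u_\beta=\sum_{j\ge0}Q_\beta^jr_\beta$ is uniformly bounded and solves
$$u_\beta-Q_\beta u_\beta=r_\beta. \tag{B.4}$$
Subtract a constant from each $u_\beta$ so that all of them vanish at one fixed point of $S$.

**Step 2: two fixed parameters.** Couple the chains with kernels $P_\beta$ and $P_{\beta'}$ maximally at each step until they separate. By A3 and Lemma 4.1, they separate during the excursion with probability at most $C\|\beta-\beta'\|^\nu$. This bounds the distance between $Q_\beta$ and $Q_{\beta'}$. Hölder's inequality, Lemma 4.1 and A3 also give
$$\sup_S\|r_\beta-r_{\beta'}\|\le C\|\beta-\beta'\|^{\nu(a-1)/a}.$$
Now
$$(I-Q_\beta)(u_\beta-u_{\beta'})=r_\beta-r_{\beta'}+(Q_\beta-Q_{\beta'})u_{\beta'}.$$
Taking oscillations, and using $\kappa/2\le\nu(a-1)/a$, proves the stated continuity.

**Step 3: the moving parameter.** Couple the actual excursion, in the same way, with an excursion of $P_\beta$ started at $\xi_s$. Given no earlier separation, the probability of separating at time $t$ is at most the predictable quantity
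$$\lambda_t=CW(\xi_{t-1})\|\beta^\circ_{t-1}-\beta\|^\nu1\{t\le s'\}.$$
By (B.1), $\sum_{t>s}\lambda_t\le C\gamma^\nu\Omega^{1+\nu}$. Let $A$ be the event of separation by time $s'$. Then
$$\mathbb P_k(A)\le\mathbb P_k\Big(\sum_{t>s}\lambda_t>1\Big)+\mathbb E_k\sum_{t>s}\lambda_t1\Big\{\sum_{s<j\le t}\lambda_j\le1\Big\}\le C\,\mathbb E_k\min(1,\gamma^\nu\Omega^{1+\nu}).$$
Use $\min(1,y)\le y^{a/\max(a,1+\nu)}$. The resulting power of $\Omega$ is at most $a$, so
$$\mathbb P_k(A)\le C\gamma^{\nu a/\max(a,1+\nu)}.$$

For the excursion of $P_\beta$, the bracket in the lemma has mean zero by (B.4). The two brackets agree outside $A$, and both have bounded $a$-th moments. By Hölder's inequality, their means differ by at most
$$C\,\mathbb P_k(A)^{1-1/a}\le C\gamma^{\nu(a-1)/\max(a,1+\nu)}\le C\gamma^{\kappa/2}.\qquad∎$$

**Lemma B.3.** *Define the bounded sequence*
$$\Lambda_k=M_{D_{\sigma_k}}(\beta_{\sigma_k})-K\gamma_{\sigma_k}z_k^\top u_{\beta^\circ_{\sigma_k}}(\xi_{\sigma_k}).$$
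*If $K$ is large and $\epsilon_0$ is small, then on $\{\sigma_k<T\}$,*
$$\mathbb E_k\Lambda_{k+1}\le\Lambda_k-c\gamma\|z\|^2+C\gamma^{1+\kappa}. \tag{B.5}$$

*Proof.* For $s<t_0$, it suffices to enlarge $C$. Let $s\ge t_0$. Optimality in the proximal step gives
$$v_t:=-\gamma_t^{-1}D_t(\beta_t-\beta_{t-1})-G_{\beta^\circ_{t-1}}(\xi_t)+\nabla h(\beta_t)\in\partial F(\beta_t),\qquad\|v_t\|\le CW(\xi_t).$$
Sums below run over $s<t\le s'$. By A3 and (B.1),
$$D(\beta_{s'}-\beta)=-\gamma\sum_t\{v_t+\eta_\beta(\xi_t)\}+O(\gamma\Omega d). \tag{B.6}$$

Apply A1 at $\beta_t$ with comparison point $\hat\beta=\beta-z$. Together with (B.1) and (B.3), this gives
$$z^\top v_t\ge\{\tfrac12Kc_1-C_0W(\xi_t)\}\|z\|^2-CW(\xi_t)d,$$
where $C_0$ does not depend on $K$. Since $\mathbb E_k\Omega$ is uniformly bounded, we may fix $K$ so large that
$$\mathbb E_k\sum_tz^\top v_t\ge\|z\|^2-C\gamma^\kappa. \tag{B.7}$$

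Using $\hat\beta$ as a trial point in the envelope at time $s'$ gives
$$M_{D_{s'}}(\beta_{s'})\le M_D(\beta)+Kz^\top D(\beta_{s'}-\beta)+Cd^2+C\epsilon_0\gamma\Omega\|z\|^2.$$
Lemmas B.1 and B.2, with (B.1), give
$$\gamma_{s'}z_{k+1}^\top u_{\beta^\circ_{s'}}(\xi_{s'})=\gamma z^\top u_\beta(\xi_{s'})+O(\gamma d+\gamma\|z\|d^{\kappa/2}).$$
Combining these two estimates with (B.6), we obtain
$$\begin{aligned}\Lambda_{k+1}-\Lambda_k\le{}&-K\gamma\sum_tz^\top v_t-K\gamma z^\top\Big[\sum_t\eta_\beta(\xi_t)+u_\beta(\xi_{s'})-u_\beta(\xi_s)\Big]\\&+C\gamma\big(\Omega d+\|z\|d^{\kappa/2}+\epsilon_0\Omega\|z\|^2\big).\end{aligned}$$
By (B.2), (B.7) and Lemma B.2, the conditional mean of the right side is at most
$$-(K-C\epsilon_0)\gamma\|z\|^2+C\gamma^{1+\kappa/2}\|z\|+C\gamma^{1+\kappa}.$$
Choose $\epsilon_0$ small and apply Young's inequality. ∎

*Proof of Theorem 4.2.* Let
$$N=\min\{k:\sigma_k>n\text{ or }\sigma_k\ge T\},$$
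which is a bounded stopping time. The times $\sigma_k$ are distinct, so summing (B.5) gives
$$\mathbb E\sum_{k<N}\gamma_{\sigma_k}\|z_k\|^2\le C\Big(1+\sum_{t\le n}\gamma_t^{1+\kappa}\Big).$$
Within an excursion, $\|z^{(t)}\|\le\|z\|+Cd$. By (B.2),
$$\mathbb E_k\sum_{s\le t<s'}\gamma_t\|z^{(t)}\|^2\le C\gamma(\|z\|^2+\gamma^\kappa).$$
This proves the first assertion.

Now suppose $\alpha(1+\kappa)>1$. Then $\sum_k\gamma_{\sigma_k}\|z_k\|^2<\infty$ almost surely on $\{T=\infty\}$. The martingale $\sum_k\gamma_{\sigma_k}(\Omega_k-\mathbb E_k\Omega_k)$ converges almost surely, because the $(1+\kappa)$-th moments of its increments are summable and $1<1+\kappa\le2$. As $\sum_k\gamma_{\sigma_k}\Omega_k\ge\sum_{t\ge s_0}\gamma_t=\infty$, it follows that $\sum_k\gamma_{\sigma_k}=\infty$. It also follows that $d_k\to0$ and that, on $\{T=\infty\}$,
$$\|z_j-z_i\|\le C\sum_{k=i}^{j-1}\gamma_{\sigma_k}+o(1)\qquad(i\to\infty),$$
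uniformly in $j>i$.

Suppose that $\|z_i\|\ge\delta>0$ infinitely often. Each such large $i$ then starts a stretch on which $\|z_k\|\ge\delta/2$ and $\sum\gamma_{\sigma_k}\ge c\delta$. This contradicts summability. Hence $z^{(t)}\to0$ and $\beta_t-\beta_{t-1}\to0$.

Apply A1 at $\beta_t-z^{(t)}$ with $v=KD_tz^{(t)}$, and pass to a cluster point $\beta_\infty$. We obtain $F(\beta')\ge F(\beta_\infty)-\rho\|\beta'-\beta_\infty\|^2$ for all $\beta'$, so $\beta_\infty\in\mathcal B^*$. A bounded sequence with vanishing increments has a connected cluster set. If this set is finite, it is a single point. ∎

## C Proof of Theorem 4.3

We keep the notation of Appendix B and take $K$ so large that $\|z^{(t)}\|\le\delta_0/2$. Since $KDz\in\partial F(\beta-z)$, condition A4 gives
$$\|\beta-\beta_*\|\le C\|z\|\qquad\text{on }\{\sigma_k<T\}. \tag{C.1}$$
Put $Y_k=\Lambda_k-F(\beta_*)$. On the same event,
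$$-C(\gamma_{s'}+d^2)\le Y_{k+1}\le C(\|z\|^2+d^2+\gamma). \tag{C.2}$$
For the upper bound, use $\beta_*$ as a trial point in the envelope and apply (C.1). For the lower bound, there are two cases. If $\beta_{s'}$ is within $\delta_0/2$ of $\mathcal B_1$, the envelope is at least $F(\beta_*)$ by A4. Otherwise $d\ge c$, and boundedness of the envelope suffices.

**Step 1: a weighted descent inequality.** Let $\omega_k=(1+\sigma_k)^{\alpha+\kappa/2}$. For $s\ge t_0$, put $y=(s'-s)/(1+s)$, so that $y\le\epsilon_0\gamma\Omega$. Since $\alpha+\kappa/2\le1+\kappa$,
$$0\le\omega_{k+1}/\omega_k-1\le C(y+y^{1+\kappa}).$$
Moreover, by (B.2) and $\mathbb E_k\Omega^{1+\kappa}\le C$,
$$\mathbb E_k[y+y^{1+\kappa}]\le C\epsilon_0\gamma,\qquad\mathbb E_k[(1+y+y^{1+\kappa})d^2]\le C\gamma^{1+\kappa}.$$
Combine these bounds with (B.5) and the upper bound in (C.2). For small $\epsilon_0$, we get
$$\mathbb E_k[\omega_{k+1}Y_{k+1}]\le\omega_k\{Y_k-c\gamma\|z\|^2+C\gamma^{1+\kappa}\}, \tag{C.3}$$
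$$\mathbb E_k[\omega_{k+1}d^2]\le C\omega_k\gamma^{1+\kappa}. \tag{C.4}$$
Both inequalities extend to $s<t_0$ after enlarging $C$, because $\mathbb E_k\omega_{k+1}$ is then bounded.

**Step 2: summation.** Let $n>s_0$ and write $B_n=n^{1+\kappa/2-\alpha\kappa}$. Since $\kappa/2-\alpha\kappa>-1$,
$$\sum_{k<N}\omega_k\gamma_{\sigma_k}^{1+\kappa}\le C\sum_{t=0}^n(1+t)^{\kappa/2-\alpha\kappa}\le CB_n.$$
We next bound the terminal term. As $N\le n+1$, we have $\mathbb E\sigma_N\le Cn$. Jensen's inequality gives $\mathbb E[\omega_N\gamma_{\sigma_N}]\le Cn^{\kappa/2}\le CB_n$. By (C.4),
$$\mathbb E[\omega_Nd_{N-1}^2]\le\mathbb E\sum_{k<N}\omega_{k+1}d_k^2\le CB_n.$$
The lower bound in (C.2) now yields $\mathbb E[\omega_NY_N]\ge-CB_n$. Summing (C.3), we conclude that
$$\mathbb E\sum_{k<N}(1+\sigma_k)^{\kappa/2}\|z_k\|^2\le CB_n. \tag{C.5}$$

**Step 3: return to the original time scale.** For $t_0\le s\le t<s'$ with $s<T$, we have
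$$t^{\kappa/2}\le(1+s)^{\kappa/2}\{1+(\gamma\Omega)^\kappa\},\qquad\|\beta_t-\beta_*\|\le C(\|z\|+d).$$
Using (B.2), we obtain
$$\mathbb E_k\sum_{s\le t<s'}t^{\kappa/2}\|\beta_t-\beta_*\|^2\le C(1+s)^{\kappa/2}(\|z\|^2+\gamma^\kappa).$$
Excursions starting before $t_0$ contribute a bounded amount. With (C.5), this gives
$$\sum_{t=1}^nt^{\kappa/2}\,\mathbb E\big[\|\beta_t-\beta_*\|^21_{\mathcal E_{s_0}}\big]\le CB_n,$$
where the terms with $t<s_0$ are bounded by compactness. Finally, the Cauchy–Schwarz inequality yields
$$\mathbb E\big[\|\bar\beta_n-\beta_*\|^21_{\mathcal E_{s_0}}\big]\le\frac C{n^2}\Big(\sum_{t\le n}t^{-\kappa/2}\Big)B_n\le Cn^{-\alpha\kappa}.\qquad∎$$

## D Proof of Theorem 4.4

In Studies I and II, $F$ is strongly convex on a box, so A1 and A4 hold.

### D.1 The Case $\kappa=1$

Use Study I, and put $\eta_t=\{\zeta_t+\tanh(\beta_{t-1}/4)\}/4$. These variables are martingale differences, bounded by $1/2$, with conditional variances bounded away from zero. The upper constraint is never violated, so
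$$\beta_t=\max\{0,(1-\gamma_t)\beta_{t-1}-\gamma_t\eta_t\}.$$
For $n/4\le t\le n/2$, set $t'=t+\lceil1/\gamma_n\rceil$ and $X=-\sum_{j=t+1}^{t'}\gamma_j\eta_j$. Then
$$\beta_{t'}+\sum_{j=t+1}^{t'}\gamma_j\beta_{j-1}\ge\max(X,0).$$
For large $n$, we have $t'\le n$ and $\mathbb EX^2\ge c\gamma_n$. Burkholder's inequality gives $\mathbb EX^4\le C\gamma_n^2$. By Hölder's inequality,
$$\mathbb E\max(X,0)=\tfrac12\mathbb E|X|\ge\frac{(\mathbb EX^2)^{3/2}}{2(\mathbb EX^4)^{1/2}}\ge c\gamma_n^{1/2}.$$
Sum over $t$. Each $\beta_j$ is nonnegative and receives a bounded total weight. Hence $\mathbb E\bar\beta_n\ge c\gamma_n^{1/2}$, and the result follows from Jensen's inequality.

### D.2 The Case $\kappa<1$

Use Study II, started at the hub with $\beta_0=0$. Put
$$b=\frac{\nu(a'-1)}{\max(a',1+\nu)},$$
and choose $a'>a$ so close to $a$ that $2b\le\kappa+\delta$.

**Step 1: the conditions.** Take $W=1$, $\ell=1$ and $S=\{\text{hub}\}$. Put $V=1$ at the hub, and $V=(1+r)^a$ at a position beyond the probe that is $r$ steps from the hub. At the probe, let $V$ be twice its expected next value. This is finite, since $\mathbb EL^a<\infty$. The inequality $(1+r)^a-r^a\ge(1+r)^{a-1}$ then gives A2 with $c_0=1/2$. Condition A3 follows from smoothness of $q_\theta$ and from $|w^\nu-w'^\nu|\le|w-w'|^\nu$.

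**Step 2: the motion of the parameters.** On $\mathcal B$ we have $|\theta|\le1/4$. The coordinate $x$ is never projected. It satisfies
$$x_t=(1-\gamma_t)x_{t-1}-\gamma_t\chi_t/8, \tag{D.1}$$
where $\chi_t=\zeta_t+\tanh\theta_{t-1}$ at active positions and $\chi_t=0$ elsewhere. Before projection, $w$ increases by between $\gamma_t$ and $3\gamma_t$ at a positive sign. At every other state it decreases by at least $\gamma_t$.

We claim that $w=0$ whenever the chain is at the hub. Suppose that a cycle has $m=L+1$ active steps, beginning at time $t+1$, and that $w_t=0$. These steps raise $w$ to at most $\min(3m\gamma_{t+1},1/24)$. The next $4m$ steps lower it by at least $4m\gamma_{t+5m}$, unless it reaches zero first. If $15m\le t+1$, then $4m\gamma_{t+5m}\ge3m\gamma_{t+1}$. Otherwise $4m\gamma_{t+5m}\ge1/5$. In both cases $w$ returns to zero, which proves the claim by induction.

**Step 3: the bias.** Fix a large $t$ and write $\gamma=\gamma_t$. Condition on a probe at time $t-j$ and on the value $L\ge j$ drawn after it. The sign $\zeta_{t-j}$ has conditional mean $-\tanh\theta_{t-j-1}$ given the earlier history. If it is negative, then $w$ stays at zero and the sign is never redrawn. Also $|\theta_{t-1}-\theta_{t-j-1}|\le C\min(1,j\gamma)$, as one sees by treating $j\le t/2$ and $j>t/2$ separately. Therefore
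$$-\mathbb E[\chi_t\mid j,L]\ge2\,\mathbb P(\zeta_{t-j}=1,\ \zeta_t=-1\mid j,L)-C\min(1,j\gamma). \tag{D.2}$$

Choose $b'$ with $b<b'<\min(1,a'-1)$. After averaging over $(j,L)$, the last term of (D.2) contributes at most
$$C\,\mathbb E[L\min(1,\gamma L)]\le C\gamma^{b'}\mathbb EL^{1+b'}=o(\gamma^b).$$

For the first term, put $L_*=\lceil\gamma^{-\nu/\max(a',1+\nu)}\rceil+1$, and consider $L_*\le L\le2L_*$ and $L/2\le j\le L$. Every draw from $q_\theta$ gives each sign probability at least $3/8$. Suppose that the sign at the probe is positive.

- If $a'\ge1+\nu$, then $w\ge\gamma$ after the probe, while $U<(L-1)^{-a'}\le\gamma^\nu$. The sign is therefore redrawn at once.
- If $a'<1+\nu$, then $\gamma L\to0$ and $\gamma^\nu L^{1+\nu}\ge1$. Between steps $L/4$ and $L/2$, as long as the sign has stayed positive, we have $w^\nu\ge(\gamma L/4)^\nu\ge1/(4L)$. Each of these steps redraws the sign with probability at least $1/(4L)$.

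In either case, the sign becomes negative by step $L/2$ with probability at least $c$. It is then never redrawn with probability at least $(1-1/L)^L\ge1/4$. So the probability in (D.2) is at least $c$ for all these pairs $(j,L)$.

By the renewal theorem, the probability of a probe at time $t-j$ is bounded away from zero for $j\le2L_*=o(t)$. The pairs under consideration thus have total probability at least $cL_*^{1-a'}\ge c\gamma^b$. We conclude that $-\mathbb E\chi_t\ge c\gamma_t^b$ for all large $t$.

**Step 4: conclusion.** By (D.1), $\mathbb Ex_t\ge(1-\gamma_t)\mathbb Ex_{t-1}+c\gamma_t^{1+b}$ for $t$ beyond some $t_1$. The sequence $\gamma_t^b$ decreases, and $\prod_{j=t_1+1}^t(1-\gamma_j)$ tends to zero faster than any power of $t$. Hence $\mathbb Ex_t\ge c\gamma_t^b$ for large $t$. Since $\alpha b<1$, the average of the $x_t$ has mean at least $c\gamma_n^b$ for large $n$. Jensen's inequality completes the proof. ∎

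## E Proof of Theorem 4.5

### E.1 Part (i)

The argument is inspired by the entropy method of Guo, Papanicolaou, and Varadhan (1988). Bias in the stochastic step forces a loss of relative entropy, and a gradient step can restore only $O(\gamma_t)$ of it.

Let $\mathcal H_t$ and $\mathcal H_t'$ be the relative entropies, with respect to $\Pi$, of the laws of $(\beta_t,\xi_t)$ and $(\beta_{t-1},\xi_t)$. The estimates below show inductively that they are finite. Put
$$m_t=\mathbb E[\eta_{\beta_{t-1}}(\xi_t)\mid\beta_{t-1}],\qquad J_t=\mathbb E\|\nabla h(\beta_t)\|^2.$$
Each $J_t$ is finite, because $G_\beta$ grows at most linearly in $\beta$.

**Step 1: the stochastic step.** Condition on $\beta_{t-1}=\beta$. Let $\phi$ and $\psi$ be the densities of $\xi_{t-1}$ and $\xi_t$ with respect to $\pi_\beta$. Consider the probability measures with densities $\phi(\xi)$ and $\psi(\xi')$ with respect to $\pi_\beta(d\xi)P_\beta(\xi,d\xi')$. The relative entropy of the first with respect to the second is
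$$\int\phi\log\phi\,d\pi_\beta-\int\psi\log\psi\,d\pi_\beta.$$
Relative entropy dominates the squared Hellinger distance. With norms and inner products in $L^2(\pi_\beta)$, that squared distance satisfies
$$2-2\langle\sqrt\phi,P_\beta\sqrt\psi\rangle\ge2-2\|P_\beta\sqrt\psi\|\ge1-\|P_\beta\sqrt\psi\|^2\ge(1-\lambda^2)\operatorname{Var}_{\pi_\beta}(\sqrt\psi).$$
Let $\bar v=\int\sqrt\psi\,d\pi_\beta$. Since $\eta_\beta$ is bounded and has mean zero,
$$\|m_t\|^2=\Big\|\int\eta_\beta(\sqrt\psi-\bar v)(\sqrt\psi+\bar v)\,d\pi_\beta\Big\|^2\le C\operatorname{Var}_{\pi_\beta}(\sqrt\psi).$$
Integrating over $\beta$ and using the chain rule for relative entropy, we obtain
$$\mathbb E\|m_t\|^2\le C(\mathcal H_{t-1}-\mathcal H_t'). \tag{E.1}$$

**Step 2: the gradient step.** Since $\gamma_tL_0\le1/2$, the map $\beta\mapsto\beta-\gamma_tG_\beta(\xi)$ is a diffeomorphism of $\mathbb R^p$ for each $\xi$. Its log-determinant is at least $-C\gamma_t$. The log-density of $\Pi$ is Lipschitz in $\beta$, uniformly in $\xi$, because $\nabla_\beta\log\pi_\beta=-\eta_\beta$. A change of variables therefore gives
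$$\mathcal H_t-\mathcal H_t'\le C\gamma_t+C\,\mathbb E\|\beta_t-\beta_{t-1}\|\le C\gamma_t(1+J_{t-1}). \tag{E.2}$$

**Step 3: descent.** Taylor's theorem and Young's inequality give
$$\mathbb Eh(\beta_t)\le\mathbb Eh(\beta_{t-1})-\tfrac12\gamma_tJ_{t-1}+\tfrac12\gamma_t\mathbb E\|m_t\|^2+C\gamma_t^2(1+J_{t-1}).$$
By (E.1) and (E.2), there are fixed constants $C_1,C_2$ such that, for all large $t$,
$$\tfrac14\gamma_tJ_{t-1}\le\mathbb Eh(\beta_{t-1})-\mathbb Eh(\beta_t)+C_1\gamma_t(\mathcal H_{t-1}-\mathcal H_t)+C_2\gamma_t^2. \tag{E.3}$$
The entropies are nonnegative and $\gamma_t$ decreases. Summation by parts proves the first assertion.

Under A4, we have $0\le h(\beta)-h(\beta_*)\le C\|\beta-\beta_*\|^2\le C\|\nabla h(\beta)\|^2$. Divide (E.3) by $\gamma_t$ and sum to obtain
$$\sum_{t<n}J_t\le C+C\sum_{1\le t<n}(\gamma_{t+1}^{-1}-\gamma_t^{-1})J_t+C\sum_{t\le n}\gamma_t.$$
As $\gamma_{t+1}^{-1}-\gamma_t^{-1}\to0$, all but finitely many terms of the middle sum can be absorbed on the left. Hence $\sum_{t\le n}\mathbb E\|\beta_t-\beta_*\|^2\le Cn^{1-\alpha}$. Jensen's inequality gives the second assertion. ∎

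### E.2 Part (ii)

Use Study III, for which (D.1) still holds. A positive sign makes $w$ positive. So for $t\ge2$, the event $w_{t-1}=0$ implies $\zeta_{t-1}=-1$, and
$$\mathbb E[\chi_t\mid\mathcal F_{t-1}]=\tfrac12(-1+\tanh\theta_{t-1})1\{w_{t-1}=0\}\le-\tfrac38\,1\{w_{t-1}=0\}. \tag{E.4}$$
The $w$-component of the stochastic gradient is $1+w_{t-1}-3\chi_t$, whose conditional mean is therefore at least $1$. Projection can raise $w$ only when $w_t=0$, and then by at most $C\gamma_t$. Thus
$$1\le\gamma_t^{-1}(\mathbb Ew_{t-1}-\mathbb Ew_t)+C\,\mathbb P(w_t=0).$$
By summation by parts, the first terms on the right add up to $O(\gamma_n^{-1})=o(n)$. Hence $\sum_{t\le n}\mathbb P(w_t=0)\ge cn$ for large $n$.

Treating (D.1) in the same way and using (E.4), we find
$$\sum_{t\le n}\mathbb Ex_{t-1}=-\tfrac18\sum_{t\le n}\mathbb E\chi_t+O(\gamma_n^{-1})\ge cn$$
for large $n$. The first coordinate of $\mathbb E\bar\beta_n$ therefore stays bounded away from zero, while $\beta_*=0$. ∎
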